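\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Iin}{I_{\rm in}}
\newcommand{\Iout}{I_{\rm out}}
\newcommand{\op}{{\rm op}}
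\newcommand{\eps}{\varepsilon}

\title{Bayes-optimal errors of attention-indexed models\\ with finite-valued labels or vanishing noise: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boncoraglio, Troiani, Erba and Zdeborov\'a predicted the Bayes-optimal errors of attention-indexed models by the replica method. We prove a corrected form of their prediction for any fixed numbers of layers and tokens, rotationally invariant priors with a limiting spectrum, and Borel output functions, under second-moment conditions. As in the prediction, the denoising potential is assumed to have a limit and the global extremizer to be unique. Finite-valued labels may be noiseless. Other labels carry Gaussian noise, which may be sent to zero after the high-dimensional limit. The estimation formula uses infinitesimal side information when the output has a symmetry. An example shows that neither proviso can be dropped in general. The proof shows that the variational formula keeps its value as samples are moved from its output term to its prior term. It needs no universality theorem and no adaptive interpolation.
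\end{abstract}

\section{Introduction}

An attention layer compares tokens through a bilinear form, whose rank is in practice comparable to the embedding dimension. How well such forms can be learned from a given number of examples is a basic statistical question about transformers. Boncoraglio, Troiani, Erba and Zdeborov\'a \cite{BTEZ} proposed a solvable version of it. Their main result, Result~3.1, expresses the optimal errors through a finite-dimensional variational problem. They derive it heuristically, and suggest that a proof could come from extending the analysis of matrix sensing in \cite{XMZK}. This paper takes a shorter route.

\paragraph{The attention-indexed model (AIM).}
Let $S=(S_1,\dots,S_L)$ be symmetric $d\times d$ matrices, and let the rows of $X\in\R^{T\times d}$ be $T$ tokens. The attention indices and the label are
\begin{equation}\label{eq:model}
h(S)=\Bigl(\frac{XS_\ell X^\top-(\Tr S_\ell)\,\Id}{\sqrt d}\Bigr)_{\ell\le L},
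\qquad y=g(h(S))+\sqrt\Delta\,\zeta\in\R^{T\times T},
\end{equation}
where $\zeta$ is standard Gaussian noise. Deep attention with tied keys and queries is one choice of $g$ \cite[App.~B]{BTEZ}. The labels in \cite{BTEZ} are noiseless, and the resulting Dirac likelihood is defined there as a Gaussian of vanishing variance \cite[App.~A]{BTEZ}. We keep this variance $\Delta$ explicit. The number of samples satisfies $n/d^2\to\alpha\in(0,\infty)$, with $L$ and $T$ fixed.

\paragraph{Our contributions.}
Theorem~\ref{thm:main} proves the prediction for all $L$ and $T$, under the moment conditions of Section~\ref{sec:setting} and with the corrections listed in Section~\ref{sec:limits}. It presupposes, as the prediction does, a limiting denoising potential and a unique global extremizer. If $g$ takes infinitely many values, the limit $\Delta\downarrow0$ is taken after $d\to\infty$. If $g$ has a symmetry, estimation uses infinitesimal side information.

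The proof rests on three observations.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item One can interpolate the variational formula itself. We give some of the samples to its prior term and leave the rest to its output term. One endpoint is the replica formula, and the other is the true mutual information.
\item At a maximizer, comparison with a single competitor shows that the overlap is stable under extra side information. This forces the overlap to concentrate.
\item Once the overlap concentrates, the effect of one more sample is given by the ordinary central limit theorem for a quadratic form. The derivative along the interpolation then vanishes.
\end{itemize}
Thus we never compare the model with one that has Gaussian sensing matrices. There is also no differential equation for an interpolation path, no Jacobian to control, and no second interpolation for the reverse inequality.

\paragraph{Further related work.}
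The closest rigorous result is due to Xu, Maillard, Zdeborov\'a and Krzakala \cite{XMZK}. It covers $L=T=1$ with $\Delta>0$ and priors satisfying a convexity condition, for more general sensing ensembles than ours. Its proof combines a universality theorem with the adaptive interpolation of \cite{BM,BKMMZ}. For separable priors and indices linear in the data, adaptive interpolation was extended to matrix overlaps in \cite{Aubin,Troiani} under a technical hypothesis; see \cite{BR,Reeves} for ways around such hypotheses. We know of no earlier proof for AIMs with general $L$ and $T$.

Several of our tools are borrowed. Reeves and Pfister \cite{RP} analyzed linear estimation by adding one measurement at a time, using a conditional central limit theorem and monotone information increments. The two-replica proof of such limit theorems goes back to \cite{Hoeffding,DF}. Obtaining overlap concentration at an optimizing point, and using convex duality in the side channel, are ideas of the Hamilton--Jacobi approach \cite{Mourrat,CMX}, applied to generalized linear models in \cite{CX}. Lemma~\ref{lem:out} is a matrix form of a convexity property from \cite{BKMMZ}. Camilli, Contucci and Mingione \cite[App.~B]{CCM} recently gave a short proof of variational formulas for Gaussian channels from two tangent inequalities. They use joint convexity in all channel strengths, which we do not have when one parameter is the number of samples. Our addition is the argument of Appendix~\ref{app:conservation}, which needs the output term to be convex only along positive semidefinite directions.

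\section{Setting}\label{sec:setting}

Write $\Sym_k$ for the symmetric $k\times k$ matrices, $A\cdot B=\Tr AB$, and $\|\cdot\|$ for the Frobenius norm. For tuples $B,B'$ of matrices in $\Sym_d$, put
\[
[B,B']_{\ell k}=\tfrac1d\Tr B_\ell B'_k,\qquad \langle B,B'\rangle=\Tr[B,B'],\qquad |B|^2=\langle B,B\rangle .
\]
An $L\times L$ matrix acts on a tuple through the layer index. The dataset $\cD$ consists of $n$ pairs $(X^\mu,y^\mu)$ drawn independently from \eqref{eq:model} given $S$, with standard Gaussian $X^\mu$. We assume the following throughout.

\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item The $S_\ell$ are i.i.d.\ and rotationally invariant. Their empirical spectral distribution converges weakly in probability to a law $\mu_S$ with mean $\kappa_1$ and finite second moment $\kappa_2>\kappa_1^2$, and $\E\Tr S_\ell^2/d\to\kappa_2$.
\item The function $g$ is Borel, and $\|g(h(S))\|^2$ is uniformly integrable in $d$. This is automatic for bounded $g$, such as softmax or hardmax attention of any depth.
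\end{enumerate}
By (A1), $Q_d:=\E[S,S]$ tends to $Q:=(\kappa_2-\kappa_1^2)\Id+\kappa_1^2\mathbf 1\mathbf 1^\top\succ0$. We call the channel \emph{regular} if $\Delta>0$ or if $g$ takes finitely many values.

For $r\succeq0$ in $\Sym_L$, denoted $\hat q$ in \cite{BTEZ}, the denoising channel is
\begin{equation}\label{eq:side}
Y_r=\sqrt r\,S+\Xi ,
\end{equation}
where the $\Xi_\ell$ are independent GOE matrices, with density proportional to $e^{-d\Tr\Xi_\ell^2/4}$. With $X$ a fresh input, the Bayes-optimal errors are
\[
\cE_{\rm est}(\lambda)=\E\bigl|S-\E[S\mid\cD,Y_{\lambda\Id}]\bigr|^2,\qquad
\cE_{\rm gen}=\E\bigl\|g(h(S))-\E[g(h(S))\mid\cD,X]\bigr\|^2 .
\]
The case $\lambda=0$ is estimation from the data alone.

\section{Statistical limits for AIMs}\label{sec:limits}

For $\Gamma\succeq0$, let $G_\Gamma$ be a centered Gaussian tuple of matrices in $\Sym_T$, independent across token pairs $a\le b$, with $\E\, G^{(\ell)}_{ab}G^{(k)}_{ab}=(1+\delta_{ab})\Gamma_{\ell k}$. For $0\preceq q\preceq Q$, take independent $\omega\sim G_q$ and $\xi\sim G_{Q-q}$, and set $z=\omega+\xi\sim G_Q$. Define
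\begin{align}
\Iin(r)&=\lim_{d\to\infty}\Bigl\{\tfrac14\,r\cdot Q_d-d^{-2}I(S;Y_r)\Bigr\},&
\Iout(q)&=I\bigl(\omega;\,g(z)+\sqrt\Delta\,\zeta\bigr),\label{eq:potentials}\\
\Phi(q)&=\inf_{r\succeq0}\Bigl\{\Iin(r)-\tfrac14\,r\cdot q\Bigr\}+\alpha\Iout(q),&
\cE(q)&=\E\bigl\|g(z)-\E[g(z)\mid\omega]\bigr\|^2 .\label{eq:Phi}
\end{align}
We set $\Phi=-\infty$ wherever the infimum is $-\infty$. The function $\Iin$ is that of \cite{BTEZ}. Their $\Iout$ is minus the entropy of the label given $\omega$. Ours adds the entropy of the label, which does not depend on $q$, and so remains meaningful at $\Delta=0$.

We call $q^*$ the \emph{global extremizer} if every maximizing sequence of $\Phi$ converges to $q^*$. For a regular channel $\Phi$ is upper semicontinuous, so this says that $q^*$ is the unique maximizer. At $\Delta=0$ the definition also covers perfect recovery, where $\Phi$ diverges at $q^*=Q$.

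Let $P_q(\cdot\mid\omega)$ be the law of $g(z)$ given $\omega$. We call $g$ \emph{symmetry-free} if this law identifies $\omega$ in the following weak sense. Whenever $0\preceq q\preceq Q$ and $(\omega,\omega')\sim G_\Gamma$ for some $\Gamma\in\Sym_{2L}$ with both diagonal blocks equal to $q$,
\[
P_q(\cdot\mid\omega)=P_q(\cdot\mid\omega')\ \text{ a.s.}\quad\Longrightarrow\quad\omega=\omega'\ \text{ a.s.}
\]

\begin{theorem}[Bayes-optimal errors]\label{thm:main}
Assume (A1) and (A2), that the limit $\Iin$ exists, and that $\Phi$ has a global extremizer $q^*$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For a regular channel, $d^{-2}I(S;\cD)\to\alpha\Iout(Q)-\Phi(q^*)$, and
\begin{equation}\label{eq:errors}
\lim_{\lambda\downarrow0}\lim_{d\to\infty}\cE_{\rm est}(\lambda)=\Tr(Q-q^*),\qquad
\lim_{d\to\infty}\cE_{\rm gen}=\cE(q^*).
\end{equation}
If $g$ is symmetry-free, the first formula also holds with $\lambda=0$.
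\item For any $g$ as in (A2), if $q^*$ is the global extremizer at $\Delta=0$, the same error formulas hold with an outermost limit $\Delta\downarrow0$.
\end{enumerate}
An iterated limit means that the iterated $\limsup$ of the distance to the stated value is zero.
\end{theorem}

The existence of $\Iin$ is part of its definition in \cite{BTEZ}, and we do not establish it. The functions whose limit defines it are uniformly Lipschitz in $r$, so every sequence of dimensions has a subsequence along which they converge. The theorem holds along any such subsequence.

\paragraph{Comparison with the prediction.}
We have corrected three expressions printed in \cite[Result~3.1]{BTEZ}.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item The extremization is $\sup_q\inf_r$, as in \cite{XMZK}. For $L=1$ the function $\Iout$ is convex, so an inner supremum over $q$ would be attained at $0$ or $Q$.
\item The estimation error is the trace of $Q-q^*$, not its squared norm. This agrees with the value $Q-q$ used in \cite[App.~D]{BTEZ}.
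\item The optimal predictor in $\cE(q)$ is $\E[g(z)\mid\omega]$. The printed formula has $g(\omega)$, which agrees with it for linear $g$ but is suboptimal in general.
\end{itemize}
The provisos on side information and on the order of limits cannot be removed for general $g$. We verify the following example in Appendix~\ref{app:one}.

\begin{example}\label{ex}
Take $L=T=1$, the GOE prior, and $g(h)=|h|$. For $\alpha>1/2$ the noiseless extremizer is $q^*=Q=1$, yet $\cE_{\rm est}(0)\to1$ for every $\Delta$. For $\alpha=1/2$ and $\Delta=0$, every maximizer of $\Phi$ has $\cE(q)>0$, yet $n=d(d+1)/2+1$ noiseless samples give $\cE_{\rm gen}=0$.
\end{example}

For exactly noiseless labels with infinitely many values, Theorem~\ref{thm:main}(b) gives upper bounds on the errors, since the statistician can add noise. We do not prove equality in that order of limits. The example excludes it only at a threshold value of $\alpha$.

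\paragraph{Plan of the proof.}
Let $F_t(r)$ be the free entropy of the denoising problem \eqref{eq:side} when about $td^2/4$ samples are also observed, normalized so that $F_0\to4\Iin$. Up to small perturbations, we study
\[
W(t)=\sup_q\inf_r\bigl\{F_t(r)-r\cdot q+(4\alpha-t)\bigl(\Iout(q)-\Iout(Q)\bigr)\bigr\},\qquad 0\le t\le4\alpha .
\]
Here $W(0)$ is the replica formula, and $W(4\alpha)=F_{4\alpha}(0)$ is the quantity to be computed. We show that $W'\to0$. The main obstacle is that $\Iout$ need not be convex when $L>1$. For $Q=\Id$, $T=1$ and $g=\operatorname{sign}(h_1h_2)$, it vanishes at $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$ but not at their midpoint. However, side information moves the overlap only in positive semidefinite directions, and along those $\Iout$ is convex. Appendices~\ref{app:prelim} and~\ref{app:proof} contain the full proof.

\section{Consequences for single-layer attention}

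For one layer, the symmetry and uniqueness conditions are easy to check.

\begin{corollary}[One layer]\label{cor}
Let $L=1$, assume (A1) and (A2), and suppose that $\Iin$ exists. If $g$ is not almost everywhere equal to an even function, then it is symmetry-free. If the channel is also regular, the global extremizer exists for all but countably many $\alpha$.
\end{corollary}

For the Wishart prior of tied attention, $\Iin$ exists and is explicit \cite{MTMKZ}. For $T\ge2$, neither target below is even, so no side information is needed.

\paragraph{Hardmax target.}
The labels take finitely many values. Hence \eqref{eq:errors} holds with $\lambda=\Delta=0$, for every $T\ge2$ and all but countably many $\alpha$.

\paragraph{Softmax target.}
As observed in \cite{BTEZ}, the row-wise softmax determines a symmetric matrix up to adding one constant to all entries. The noiseless label is therefore equivalent to a linear image of $z$ of rank $T(T+1)/2-1$, and
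\[
\Iout(q)=\frac{T^2+T-2}{4}\,\log\frac{Q}{Q-q}.
\]
Stationarity in $q$ reads $r=\alpha(T^2+T-2)/(Q-q)$, the equation of \cite[Result~4.3]{BTEZ}. Whenever the global extremizer exists, Theorem~\ref{thm:main}(b) gives the errors in the limit of vanishing noise.

\appendix

\section{Notation and preliminary estimates}\label{app:prelim}

The channel is regular until the last paragraph of Appendix~\ref{app:proof}. We write $p(y\mid h)$ for its density with respect to Lebesgue or counting measure, and set
\[
N=d^2/4,\qquad H(q)=\Iout(q)-\Iout(Q)=-I(z;y\mid\omega),\qquad \bar\varphi(\omega)=\E_\xi\,\varphi(\omega+\xi).
\]

\subsection{The prior and the attention indices}

\begin{lemma}\label{lem:prior}
We have $\Var f(S)\to0$ uniformly over functions $f$ that are $1$-Lipschitz for $|\cdot|$. Moreover, $\E\|S_\ell\|_\op^2/d\to0$ and $[S,S]\to Q$ in $L^1$.
\end{lemma}

\begin{proof}
By (A1), the quantile function of the spectrum converges in measure on $\Omega\times[0,1]$ to that of $\mu_S$. The $L^2$ norms converge too, so the convergence holds in $L^2$. Each extreme eigenvalue occupies an interval of length $1/d$, which gives the bound on the operator norm. Also, the diagonal matrix $D_\ell$ of sorted eigenvalues satisfies $\E\|D_\ell-D\|^2/d\to0$, where $D=\E D_\ell$.

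Realize $S_\ell=O_\ell D_\ell O_\ell^\top$ with independent Haar matrices $O_\ell\in SO(d)$. Then $S$ is within $o(1)$ in $L^2$ of $(O_\ell DO_\ell^\top)_\ell$, which is a function of $(O_\ell)_\ell$ with Lipschitz constant $2\|D\|_\op/\sqrt d=o(1)$. Functions on $SO(d)^L$ that are $1$-Lipschitz for the Frobenius norm have variance $O(1/d)$ \cite[Ch.~5]{Meckes}. This proves the first claim. Applying it to $|S_\ell\pm S_k|$ and polarizing gives the last.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $B$ be a deterministic tuple of fixed length with $\|B_j\|_\op/\sqrt d\to0$ and $[B,B]\to\Gamma$. Then $h(B)\to G_\Gamma$ in law, and in total variation if $\Gamma\succ0$.
\end{lemma}

\begin{proof}
For a tuple $\Theta$ of matrices in $\Sym_T$, the variable $\sum_j\Theta_j\cdot h(B_j)$ has the law of $\sum_i\lambda_i(\zeta_i^2-1)$. Here the $\zeta_i$ are independent standard normals and the $\lambda_i$ are the eigenvalues of $d^{-1/2}\sum_j\Theta_j\otimes B_j$. We have
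\[
\max_i|\lambda_i|=o(1)\|\Theta\|,\qquad \sum_i\lambda_i^2=\sum_{j,j'}[B,B]_{jj'}\,\Theta_j\cdot\Theta_{j'} .
\]
Lyapunov's central limit theorem and the Cram\'er--Wold device give convergence in law.

If $\Gamma\succ0$, there is $c>0$ such that, for any fixed $k$ and large $d$, $\sum_i\lambda_i^2\ge c\|\Theta\|^2\ge k\max_i\lambda_i^2$. By concavity of the logarithm, the characteristic function has modulus
\[
\prod_i(1+4\lambda_i^2)^{-1/4}\le(1+4c\|\Theta\|^2/k)^{-k/4}.
\]
This is integrable for large $k$. Hence the densities converge pointwise, and Scheff\'e's lemma applies.
\end{proof}

By conditioning and compactness, the lemma extends to random $B$ independent of $X$, with the hypotheses holding in probability. If $[B,B]$ converges only in law, then $h(B)$ converges to the corresponding mixture of the $G_\Gamma$. In particular, $h(S)\to G_Q$ in total variation, and so $\E\|g(z)\|^2<\infty$ by (A2).

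\subsection{The output channel}

\begin{lemma}\label{lem:finite}
Let $h$ be $z$ or $h(S)$, and let $y$ be its label. Then $I(h;y)=O(1)$. For every $\eps>0$ there is a randomized function $y'$ of $y$, not depending on $d$, with finitely many values and $\inf p(y'\mid h)>0$, such that for large $d$
\begin{equation}\label{eq:garble}
0\le I(h;y\mid R)-I(h;y'\mid R)\le\eps
\end{equation}
for every $R$ that is independent of $(y,y')$ given $h$.
\end{lemma}

\begin{proof}
Let $\nu_u$ be the law of $y$ given $g(h)=u$. Let $\nu$ be the law of $\sqrt\Delta\,\zeta$ if $\Delta>0$, and the uniform law on the range of $g$ otherwise. Then $\KL(\nu_u\|\nu)=O(1+\|u\|^2)$, which bounds $I(h;y)$.

Take refining finite partitions that generate the Borel sets. Let $y'$ be the cell of $y$ in the $j$th partition, replaced with probability $c$ by a uniformly chosen cell. Denote the resulting laws by primes. The difference in \eqref{eq:garble} equals $I(h;y\mid y',R)$, and
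\[
I(h;y\mid y',R)\le I(h;y\mid y')\le\E\bigl[\KL(\nu_{g(h)}\|\nu)-\KL(\nu'_{g(h)}\|\nu')\bigr].
\]
The integrand is nonnegative and $O(1+\|g(h)\|^2)$. It tends to zero pointwise as $c\to0$ and then $j\to\infty$. Dominated convergence handles $h=z$. Convergence in total variation and (A2) transfer the bound to $h(S)$.
\end{proof}

\begin{lemma}\label{lem:out}
The functions $H$ and $\cE$ are continuous on $\{0\preceq q\preceq Q\}$. For every $\eps>0$ there are $Q'\succ Q$ and a $C^1$ function $H_\eps$ on $\{0\preceq q\preceq Q'\}$ such that $|H_\eps-H|\le\eps$ on the domain of $H$, and
\begin{equation}\label{eq:ordered}
0\preceq\nabla H_\eps(q)\preceq\nabla H_\eps(q')\qquad\text{whenever }q\preceq q'.
\end{equation}
\end{lemma}

\begin{proof}
Write $\omega=\sqrt q\,\eta$ with $\eta\sim G_\Id$. For $\varphi\in L^2(G_Q)$, the variable $\bar\varphi(\omega)$ depends continuously on $q$ in $L^2(\eta)$. This is clear for bounded continuous $\varphi$, and extends by density because conditional expectation is a contraction. So $\cE$ is continuous. By \eqref{eq:garble}, $H$ is a uniform limit of the corresponding functions for labels $y'$, so it suffices to treat such a label. For it,
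\[
H(q)=\sum_y\E[u_y\log u_y]+\text{const},\qquad u_y(q,\omega)=\E\,p(y\mid\omega+G_{Q-q}),
\]
which is continuous.

For $q\prec Q$, the function $u_y$ is smooth, is bounded away from zero, and has bounded derivatives in $\omega$. For $A\in\Sym_L$, let $\sigma_A(v)=\sum_{a\le b}(1+\delta_{ab})v_{ab}^\top Av_{ab}$, and let $\mathcal L_A=\sigma_A(\nabla_\omega)$ be the associated second-order operator. The heat equation gives $\partial_A\E f(G_q)=\frac12\E\mathcal L_Af(G_q)$ and $\partial_Au_y=-\frac12\mathcal L_Au_y$. Therefore
\[
A\cdot\nabla H(q)=\frac12\sum_y\E\bigl[\mathcal L_A(u_y\log u_y)-(1+\log u_y)\mathcal L_Au_y\bigr]
=\frac12\sum_y\E\,\frac{\sigma_A(\nabla_\omega u_y)}{u_y}.
\]
For $A\succeq0$, the map $(u,v)\mapsto\sigma_A(v)/u$ is nonnegative and convex. For $q\preceq q'\prec Q$, the pair $(u_y,\nabla_\omega u_y)$ at $(q,\omega)$ is the average of the same pair at $(q',\omega+G_{q'-q})$. Jensen's inequality gives \eqref{eq:ordered} for $H$ on $\{0\preceq q\prec Q\}$. Now take $H_\eps(q)=H(\theta q)$ and $Q'=Q/\sqrt\theta$, with $\theta<1$ close to $1$.
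\end{proof}

\subsection{The denoising channel}

From now on $n$ is deterministic, or Poisson and independent of everything else, with $\E n=O(N)$. Let $m_r$ and $C_r$ be the mean and covariance operator of $S$ given $\cF_r=\sigma(\cD,Y_r)$, and put
\[
F(r)=r\cdot Q_d-\tfrac1NI(S;\cD,Y_r),\qquad \bar q(r)=\E[m_r,m_r].
\]
Observing $Y_{r+r'}$ is equivalent to observing $Y_r$ and $Y_{r'}$ with independent noises. Hence
\[
0\preceq\bar q(r)\preceq\bar q(r+r')\preceq Q_d,\qquad 0\le F(r+r')-F(r)\le r'\cdot Q_d .
\]
In particular, $F$ is Lipschitz uniformly in $d$. One more sample changes $F$ by at most $I(h;y)/N=O(1/N)$.

We use the following derivative formulas \cite{PP,RPD}. Let $V$ be a square-integrable random vector and $\zeta$ an independent standard Gaussian. For $\Sigma\succ0$, the first two derivatives of $\Sigma\mapsto I(V;\Sigma^{1/2}V+\zeta)$ in a symmetric direction $A$ are $\frac12\E\Tr AC$ and $-\frac12\E\Tr ACAC$, where $C$ is the posterior covariance. Since $\sqrt{2N}\,\Xi$ is standard Gaussian for $\langle\cdot,\cdot\rangle$, applying them conditionally on $\cD$ gives, for $r\succ0$,
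\begin{equation}\label{eq:immse}
\nabla F(r)=\bar q(r),\qquad \partial_A^2F(r)=2N\,\E\|C_r^{1/2}AC_r^{1/2}\|^2 .
\end{equation}
We may average over $\cD$ because comparison with the estimator $r^{-1/2}Y_r$ bounds both derivatives uniformly in $\cD$. Thus $F$ is convex.

For Poisson $n$ and large $d$, $F$ is strictly convex on $\{r\succ0\}$. Indeed, on the event $n=0$ the posterior is equivalent to the prior. The range of $C_r$ is then $E^L$ for a nonzero subspace $E\subset\Sym_d$, and every $A\neq0$ preserves $E^L$ and is nonzero on it.

\section{Bayes-optimal analysis of AIMs}\label{app:proof}

\subsection{Concentration of the free entropy}

Say that a sequence of random variables \emph{concentrates} if the difference of two independent copies tends to zero in probability. We will twice use the elementary bound
\begin{equation}\label{eq:abs}
\E e^{-U}\le1\quad\Longrightarrow\quad\E|U|\le\E U+2,
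\end{equation}
which follows from $|U|\le U+2e^{-U}$. Let $\pi$ be the law of $S$, and let
\[
e_r(B)=\exp\bigl(2N\langle Y_r,\sqrt rB\rangle-N|\sqrt rB|^2\bigr),\qquad
\cZ_r=\int\pi(dB)\,e_r(B)\prod_{\mu\le n}\frac{p(y^\mu\mid h^\mu(B))}{p(y^\mu\mid h^\mu(S))}.
\]
Here $h^\mu$ is computed from $X^\mu$, and $e_r(B)$ is the likelihood ratio of $Y_r$ under the signal $B$ against pure noise. So $\E\log\cZ_r=NF(r)$.

\begin{lemma}\label{lem:conc}
If $r=r_d$ is bounded, then $N^{-1}\log\cZ_r$ concentrates.
\end{lemma}

\begin{proof}
Let $\cZ'_r$ be built from the labels $y'$ of Lemma~\ref{lem:finite}. Averaging over the original labels, given all other variables, shows that $\E[\cZ_r/\cZ_r']\le1$. Replacing the labels one at a time and using \eqref{eq:garble} gives $\E\log(\cZ'_r/\cZ_r)\le\eps\E n$. By \eqref{eq:abs}, we may therefore assume that the labels take finitely many values and that $p$ is bounded below. We may also restrict the integral to $|B|^2\le\Tr Q+1$, since the posterior mass of this ball tends to $1$ in probability.

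Now changing or adding a sample changes $\log\cZ_r$ by $O(1)$, and $\log\cZ_r$ is $O(\sqrt N)$-Lipschitz in $\sqrt{2N}\,\Xi$. The Efron--Stein and Gaussian Poincar\'e inequalities, together with $\Var n=O(N)$, give $\Var(\log\cZ_r\mid S)=O(N)$.

It remains to treat $\phi(S)=N^{-1}\E[\log\cZ_r\mid S]$. Optimally coupling the labels generated by two signals gives
\[
|\phi(S)-\phi(\tilde S)|\le O(1)\Bigl(|S-\tilde S|+\sum_y\E_X\bigl|p(y\mid h(S))-p(y\mid h(\tilde S))\bigr|\Bigr).
\]
Suppose that $\tilde S$ is a function of $S$ with $|S-\tilde S|\to0$ in probability. By Lemma~\ref{lem:clt}, both $h(S)$ and $h(\tilde S)$ tend to $G_Q$ in total variation, and their difference tends to zero in probability. Approximating $p(y\mid\cdot)$ in $L^1(G_Q)$ by bounded Lipschitz functions shows that the right side tends to zero in probability.

The distance from $S$ to the set where $\phi$ is at most its median is $1$-Lipschitz and vanishes with probability at least $1/2$. By Lemma~\ref{lem:prior} it tends to zero in probability, so we can choose $\tilde S$ in this set. The same applies to the set where $\phi$ is at least its median. Hence $\phi(S)$ concentrates.
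\end{proof}

\subsection{Adding one sample}

Call a bounded sequence $r=r_d\succ0$ \emph{stable} if
\[
\lim_{s\downarrow0}\limsup_{d\to\infty}\delta(s)=0,\qquad\text{where }\ \delta(s)=\Tr\bigl(\bar q(r+s\Id)-\bar q(r)\bigr).
\]

\begin{proposition}\label{prop:cavity}
Suppose that $r$ is stable and $\bar q(r)\to q$. Write $m=m_r$, and let $(X,y)$ be a fresh sample. Then $[m,m]\to q$ in probability, and for every bounded Borel $\varphi$,
\begin{equation}\label{eq:predict}
\bigl(h(m),\ \E[\varphi(h(S))\mid\cF_r,X]\bigr)\longrightarrow\bigl(\omega,\bar\varphi(\omega)\bigr)\quad\text{in law}.
\end{equation}
Moreover, $I(S;y\mid\cF_r,X)\to-H(q)$.
\end{proposition}

\begin{proof}
\emph{The posterior covariance is small.} By \eqref{eq:immse} and the mean value theorem, some $u\in(0,s)$ satisfies $2Ns\,\E\|C_{r+u\Id}\|^2=\delta(s)$. Realize the stronger channel by adding an observation. Then
\[
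C_r=\E[C_{r+u\Id}\mid\cF_r]+\Cov(m_{r+u\Id}\mid\cF_r),
\]
and the last term has expected trace $\delta(u)\le\delta(s)$. So $\E\|C_r\|\le\sqrt{\delta(s)/(2Ns)}+\delta(s)$, and stability gives $\E\|C_r\|\to0$. By the conditional Chebyshev inequality,
\begin{equation}\label{eq:thermal}
[S-m,B]\to0\quad\text{in probability}
\end{equation}
whenever $B$ is independent of $S$ given $\cF_r$ and $\E|B|^2=O(1)$.

\emph{The overlap concentrates.} Fix $0\preceq A\preceq\Id$ and $s>0$. Add the observation $Y'=\sqrt{sA}\,S+\Xi'$, with likelihood ratio $e'(\cdot)$. The new partition function $\cZ^+$ has the law of $\cZ_{r+sA}$. The ratio $\cZ^+/\cZ_r$ is the density of $Y'$ given $\cF_r$ with respect to pure noise. Hence $U=\log(\cZ^+/\cZ_r)-\log e'(m)$ satisfies $\E e^{-U}=1$. Next,
\[
N^{-1}\log e'(m)=sA\cdot[m,m]+2s\langle S-m,Am\rangle+2\langle\Xi',\sqrt{sA}\,m\rangle .
\]
The last two terms are centered and tend to zero in probability. By convexity of $F$ and monotonicity of $\bar q$,
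\[
N^{-1}\E U=F(r+sA)-F(r)-sA\cdot\bar q(r)\le s\,\delta(s).
\]
Using \eqref{eq:abs}, we obtain
\[
A\cdot[m,m]=\frac{\log\cZ^+-\log\cZ_r}{Ns}-\frac{U}{Ns}+o_P(1),\qquad \frac{\E|U|}{Ns}\le\delta(s)+\frac2{Ns}.
\]
The first term concentrates by Lemma~\ref{lem:conc}. Since $s$ is arbitrary, $A\cdot[m,m]$ concentrates. It is uniformly integrable by Lemma~\ref{lem:prior}, and its mean tends to $A\cdot q$. These matrices $A$ span $\Sym_L$, so $[m,m]\to q$ in probability.

\emph{Two replicas.} Let $S^1,S^2$ be independent posterior samples. By \eqref{eq:thermal} and Lemma~\ref{lem:prior}, the Gram matrix of $(m,S^1-m,S^2-m)$ tends in probability to $\operatorname{diag}(q,Q-q,Q-q)$. The bound on the operator norm passes to $m$ by Jensen's inequality. Lemma~\ref{lem:clt} gives
\[
\bigl(h(m),h(S^1),h(S^2)\bigr)\longrightarrow(\omega,\omega+\xi^1,\omega+\xi^2)\quad\text{in law},
\]
with independent copies $\xi^1,\xi^2$ of $\xi$. For bounded continuous $\varphi$, it follows that
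\[
\E\Bigl(\E[\varphi(h(S))\mid\cF_r,X]-\bar\varphi(h(m))\Bigr)^2
=\E\prod_{i=1}^2\bigl(\varphi(h(S^i))-\bar\varphi(h(m))\bigr)\longrightarrow0 .
\]
This proves \eqref{eq:predict} for such $\varphi$. It extends to bounded Borel $\varphi$ by approximation in $L^1(G_Q)$, because $h(S)\to G_Q$ in total variation.

Finally, replace the fresh label by $y'$ from Lemma~\ref{lem:finite}. With $\chi(x)=x\log x$, the information $I(S;y'\mid\cF_r,X)$ is the finite sum, over $\varphi=p(y'\mid\cdot)$, of
\[
\E\chi\bigl(\varphi(h(S))\bigr)-\E\chi\bigl(\E[\varphi(h(S))\mid\cF_r,X]\bigr).
\]
It therefore tends to $I(z;y'\mid\omega)$. Apply \eqref{eq:garble} with $R=(\cF_r,X)$ and with $R=\omega$, and let $\eps\to0$.
\end{proof}

\subsection{The variational formula is conserved}\label{app:conservation}

Write $F_t$ and $\bar q_t$ when $n$ is Poisson with mean $Nt$. Then $F_0\to4\Iin$ locally uniformly. Differentiating the Poisson weights gives
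\begin{equation}\label{eq:dt}
\partial_tF_t(r)=-I(S;y\mid\cF_r,X),
\end{equation}
which is bounded uniformly in $(d,t,r)$ and continuous in $(t,r)$. Define the concave, upper semicontinuous functions
\[
\Lambda_t(q)=\inf_{r\succeq0}\{F_t(r)-r\cdot q\},\qquad \Lambda(q)=\inf_{r\succeq0}\{4\Iin(r)-r\cdot q\}.
\]
By \eqref{eq:immse}, for $r\succ0$,
\begin{equation}\label{eq:fenchel}
\Lambda_t(q)\le F_t(r)-r\cdot q,\quad\text{with equality if and only if }q=\bar q_t(r).
\end{equation}

\begin{proposition}\label{prop:free}
For $a\ge0$ and $r_0\succeq0$,
\[
F_a(r_0)\longrightarrow f(a,r_0):=\max_{0\preceq q\preceq Q}\{r_0\cdot q+aH(q)+\Lambda(q)\}.
\]
\end{proposition}

\begin{proof}
Both sides are uniformly Lipschitz in $r_0$, so assume $r_0\succ0$. Fix $\eps>0$, take $H_\eps$ from Lemma~\ref{lem:out}, and let $d$ be large enough that $Q_d\preceq Q'$. For $0\le t\le a$, put
\[
K_t(q)=r_0\cdot q+(a-t)H_\eps(q)+\tfrac\eps2\|q\|^2,\qquad
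W(t)=\max_{0\preceq q\preceq Q_d}\{K_t(q)+\Lambda_t(q)\}.
\]
The function $W$ is Lipschitz uniformly in $d$. Let $q$ be a maximizer at time $t$, and set $r=\nabla K_t(q)$. Then $r\succeq r_0$, and $r$ is bounded uniformly in $d$.

\emph{Step 1: the maximizer is the overlap.} Move from $q$ towards $q'=\bar q_t(r)$. Optimality of $q$ and concavity of $\Lambda_t$ give
\[
r\cdot q+\Lambda_t(q)\ge r\cdot q'+\Lambda_t(q')=F_t(r).
\]
Hence $q=\bar q_t(r)$ by \eqref{eq:fenchel}.

\emph{Step 2: the maximizer is stable.} Now take the competitor $q'=\bar q_t(r+s\Id)\succeq q$. By \eqref{eq:ordered},
\[
K_t(q')\ge K_t(q)+r\cdot(q'-q)+\tfrac\eps2\|q'-q\|^2 .
\]
By \eqref{eq:fenchel} and the tangent inequality $F_t(r+s\Id)\ge F_t(r)+s\Tr q$,
\[
\Lambda_t(q')\ge\Lambda_t(q)-r\cdot(q'-q)-s\Tr(q'-q).
\]
Adding these and using the optimality of $q$ gives $\frac\eps2\|q'-q\|^2\le s\Tr(q'-q)$. By Cauchy--Schwarz,
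\[
\delta(s)=\Tr(q'-q)\le2Ls/\eps .
\]

\emph{Step 3: the derivative is small.} By strict convexity, $r$ is the unique minimizer in the definition of $\Lambda_t(q)$. By convexity, the minimizers at nearby times are close to $r$. The envelope theorem therefore gives $\partial_t\Lambda_t(q)=\partial_tF_t(r)$. The function $\tau\mapsto K_\tau(q)+\Lambda_\tau(q)$ touches $W$ from below at $t$. So, wherever $W$ is differentiable in $(0,a)$,
\[
W'(t)=\partial_tF_t(r)-H_\eps(q).
\]
Along any subsequence on which $q$ converges, say to $q_\infty$, Proposition~\ref{prop:cavity} applies by Steps 1 and 2. With \eqref{eq:dt}, it gives $W'(t)\to H(q_\infty)-H_\eps(q_\infty)$. Thus $\limsup_d|W'(t)|\le\eps$ for almost every $t$, and by Fatou's lemma
\begin{equation}\label{eq:conserved}
\limsup_{d\to\infty}|W(a)-W(0)|\le a\eps .
\end{equation}

\emph{Step 4: the endpoints.} By \eqref{eq:fenchel}, $W(a)=F_a(r_0)+O(\eps)$. We claim that
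\[
W(0)\to\max_{0\preceq q\preceq Q}\{K_0(q)+\Lambda(q)\}=f(a,r_0)+O(\eps).
\]
The upper bound holds because $q_d\to q$ implies $\limsup_d\Lambda_0(q_d)\le\Lambda(q)$.

For the lower bound, let $q$ attain the maximum and fix $\gamma\in(0,1)$. The convex functions $F_0(r)-r\cdot q+\gamma\Tr r$ converge locally uniformly to a function that is at least $\Lambda(q)+\gamma\Tr r$. So for large $d$ they have minimizers $r_d$ on $\{r\succeq\gamma\Id\}$, and these stay bounded. For $q_d=\bar q_0(r_d)$, the first-order conditions are
\[
q_d-q+\gamma\Id\succeq0,\qquad(r_d-\gamma\Id)\cdot(q_d-q+\gamma\Id)=0 .
\]
The second gives $r_d\cdot(q_d-q)\le\gamma\Tr(Q_d+\Id)$. Hence
\[
\Lambda_0(q_d)=F_0(r_d)-r_d\cdot q_d\ge\Lambda(q)-O(\gamma)-o(1).
\]
By the first, every limit point of $q_d$ as $d\to\infty$ and then $\gamma\to0$ is $\succeq q$. Since $K_0$ is continuous and increasing, the claim follows. Letting $\eps\to0$ in \eqref{eq:conserved} finishes the proof.
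\end{proof}

\subsection{Estimation and generalization errors}

We now prove Theorem~\ref{thm:main}. Let $n$ be deterministic with $n/N\to a=4\alpha$. Each sample changes $F$ by $O(1/N)$, so still $F(r)\to f(a,r)$. Since $aH+\Lambda=4\Phi-a\Iout(Q)$, the case $r=0$ gives the mutual information. Let $\cM(\alpha)$ be the set of maximizers of $\Phi$. We do not yet assume that it is a single point.

\paragraph{Estimation with side information.}
The convex function $f(a,\cdot)$ is differentiable on a dense subset of $\{r\succ0\}$. At such points $\bar q(r)\to\nabla_rf(a,r)$ by convexity, and this gradient is the maximizer in the definition of $f(a,r)$. Choose such points $r_1\succeq r_2\succeq\cdots\to0$. The gradients decrease to a limit $q_+$, which lies in $\cM(\alpha)$ by upper semicontinuity. Since $\bar q$ is monotone,
\begin{equation}\label{eq:qplus}
\lim_{\lambda\downarrow0}\lim_{d\to\infty}\bar q(\lambda\Id)=q_+ .
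\end{equation}
Thus $\cE_{\rm est}(\lambda)=\Tr(Q_d-\bar q(\lambda\Id))$ has iterated limit $\Tr(Q-q_+)$.

\paragraph{Generalization.}
Choose $\lambda_d\downarrow0$ so slowly that $\bar q(\lambda_d\Id)\to q_+$, and write $Y=Y_{\lambda_d\Id}$. By \eqref{eq:qplus} the sequence $\lambda_d\Id$ is stable, so Proposition~\ref{prop:cavity} applies with $q=q_+$.

Suppose first that the convex function $f(\cdot,0)$ is differentiable at $a$. Its derivative is then $H(q_+)$. The information $I(S;y\mid\cD,X)$ gained from one more sample is nonincreasing in $n$, because conditioning reduces entropy. Sandwiching it between difference quotients shows that it tends to $-H(q_+)$. Consequently
\[
I(Y;y\mid\cD,X)=I(S;y\mid\cD,X)-I(S;y\mid\cD,Y,X)\longrightarrow0 .
\]
By Pinsker's inequality and \eqref{eq:predict}, for every bounded Borel $\psi$,
\begin{equation}\label{eq:noside}
\bigl(h(m),\ \E[\psi(y)\mid\cD,X]\bigr)\longrightarrow\bigl(\omega,\ \E[\psi(g(z)+\sqrt\Delta\,\zeta)\mid\omega]\bigr)\quad\text{in law}.
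\end{equation}
Take $\psi$ to be a truncated coordinate, and remove the truncation using (A2). The optimal error in predicting $y$, which is $\cE_{\rm gen}+T^2\Delta$, then tends to $\cE(q_+)+T^2\Delta$.

\paragraph{Estimation without side information.}
Keep the differentiability assumption, and let $g$ be symmetry-free. Draw a copy of $Y$ independently given $\cD$, and let $m'$ be the corresponding posterior mean. Then
\[
\cE_{\rm est}(0)=\cE_{\rm est}(\lambda_d)+\tfrac12\E|m-m'|^2 .
\]
Consider any subsequence along which the Gram matrix of $(m,m')$ converges in law. The limit $\Gamma$ has diagonal blocks $q_+$, and $(h(m),h(m'))$ tends to a pair $(\omega,\omega')$ with law $G_\Gamma$ given $\Gamma$. Statement \eqref{eq:noside} holds for both $m$ and $m'$, with the same second coordinate. Using a countable determining family of $\psi$, and injectivity of Gaussian convolution, we get $P_{q_+}(\cdot\mid\omega)=P_{q_+}(\cdot\mid\omega')$ almost surely. Hence $\omega=\omega'$, so all four blocks of $\Gamma$ equal $q_+$. Therefore $|m-m'|\to0$ in probability, and in $L^2$ by uniform integrability. This gives $\cE_{\rm est}(0)\to\Tr(Q-q_+)$.

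\paragraph{General sample ratios.}
The function $f(\cdot,0)$ is differentiable outside a countable set, and both errors are nonincreasing in $n$. Approach $\alpha$ from both sides through points of differentiability. All limit points of the corresponding matrices $q_+$ lie in $\cM(\alpha)$. By continuity, every limit point of $\cE_{\rm gen}$ lies between the minimum and the maximum of $\cE$ on $\cM(\alpha)$. For symmetry-free $g$, the same holds for $\cE_{\rm est}(0)$ and $\Tr(Q-q)$. When $\cM(\alpha)=\{q^*\}$, this proves part (a).

\paragraph{Vanishing noise.}
Write $\Phi_\Delta$ to display the noise level. By data processing and lower semicontinuity of mutual information, $\Phi_\Delta\uparrow\Phi_0$ pointwise as $\Delta\downarrow0$. If $q_\Delta$ maximizes $\Phi_\Delta$, then for every $q$,
\[
\Phi_0(q_\Delta)\ge\Phi_\Delta(q_\Delta)\ge\Phi_\Delta(q)\longrightarrow\Phi_0(q).
\]
So any choice of $q_\Delta$ is maximizing for $\Phi_0$, and converges to $q^*$. The bounds above did not require uniqueness at positive $\Delta$, and $\cE$ is continuous and does not depend on $\Delta$. This proves part (b).\qed

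\section{The case of one layer}\label{app:one}

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose that $P_q(\cdot\mid\omega)=P_q(\cdot\mid\omega')$ almost surely, while $\omega\ne\omega'$. Then $q>0$, and the correlation of the pair lies in $[-1,1)$. If it equals $-1$, then $P_q(\cdot\mid\omega)$ is almost everywhere even in $\omega$. Otherwise the pair has a positive density, so $P_q(\cdot\mid\omega)$ is almost everywhere constant, and again even. Gaussian convolution is injective on bounded functions. So $\psi\circ g$ is almost everywhere even for every bounded $\psi$, and hence so is $g$. This proves the first claim.

For a regular channel and nonconstant $g$, the same injectivity shows that $\Iout(q)>0=\Iout(0)$ for $q>0$. By Lemma~\ref{lem:out}, $\Iout$ is convex when $L=1$, so it is strictly increasing. Wherever $f(\cdot,0)$ is differentiable at $4\alpha$, all maximizers have the same value of $H$, and therefore coincide.
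\end{proof}

\begin{proof}[Verification of Example~\ref{ex}]
For the GOE prior, $Q=1$ and $4\Iin(r)=r-\log(1+r)$. So $\Lambda(q)=q+\log(1-q)$. At $\Delta=0$,
\[
\Iout(q)=-\tfrac12\log(1-q)-J(q),\qquad J(q)=I\bigl(\omega;\operatorname{sign}z\bigm||z|\bigr)\in[0,\log2],
\]
and $J(q)\to\log2$ as $q\to1$. If $\alpha>1/2$, then $\Phi$ tends to $+\infty$ as $q\to1$ and is bounded on compact subsets of $[0,1)$. So $q^*=1$. But the posterior is invariant under $S\mapsto-S$ at every noise level, so its mean is zero.

If $\alpha=1/2$, then $\Phi(q)=q/4-J(q)/2$, which tends to $1/4-(\log2)/2<0=\Phi(0)$ as $q\to1$. So maximizing sequences stay away from $1$, and $\cE(q)>0$ for every $q<1$. On the other hand, for fixed $B\ne0$ the index $h(B)$ is a nonzero polynomial in $X$, and so is almost surely nonzero. The first $d(d+1)/2$ linear forms $h^\mu$ are therefore almost surely linearly independent, and their absolute values leave finitely many candidates $S'$. Taking $B=S'\pm S$ shows that one more sample eliminates every candidate other than $\pm S$. This determines all future labels.
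\end{proof}

\end{document}
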